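# When Do Communications Help in Distributed Kernel Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel ridge regression (DKRR) never assembles its estimator: a query point goes to the local machines and each returns one number. Existing communication lower bounds require a global machine to reconstruct the regression function, so they do not cover this way of predicting. We prove lower bounds that cover it, for all interactive protocols with $B$ bits per machine. For $N$ samples, regularity $r\in[1/2,1]$ and capacity $s\in(0,1]$, the known restriction $m\le N^{(2r+s-1)/(2r+s)}$ on the number of machines turns out to be a threshold for every algorithm. Below it, $O(\log N)$ bits give the optimal rate. Polynomially above it, $N^{s/(2r+s)}$ bits are necessary, up to logarithmic factors. We also identify exactly the exponents of $m$ and $B$ at which some protocol beats DKRR. For polylogarithmic $B$ we find the minimax rate for every $m$. It has three regimes, and the last is attained by a new synthesization rule.

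**Keywords:** learning theory, distributed learning, kernel ridge regression, communication complexity, minimax lower bounds

## 1. Introduction

Hospitals, banks and other owners of data often wish to predict as accurately as their pooled records would allow, while the records stay where they are. Distributed kernel ridge regression (DKRR) does this with very little traffic (Zhang et al., 2015; Lin et al., 2017). Each of $m$ local machines fits kernel ridge regression to its share of the $N$ samples. When a query point arrives, each machine reports one function value, and a global machine averages the reports.

The price is a restriction on $m$. Under the usual regularity and capacity assumptions, with exponents $r$ and $s$, DKRR attains the optimal rate $N^{-2r/(2r+s)}$ for $m$ up to about
$$m^*:=N^{\frac{2r+s-1}{2r+s}}$$
(Lin and Cevher, 2020; Lin, Wang and Zhou, 2020). Lin, Wang and Zhou attributed the limitations of DKRR to averaging, and called for better communication strategies and synthesization rules. Their Newton–Raphson strategy has a guarantee in probability for $m$ up to about $(m^*)^{(\ell+1)/(\ell+2)}$ after $\ell$ rounds. It transmits functions, which they realize by sharing all inputs, and they left cheaper realizations open. We ask whether any strategy with short messages, under any synthesization rule, can go beyond $m^*$.

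Our first result is that none can. We allow any number of rounds, any local computation, and messages that depend on the query point. Once $m$ exceeds $m^*$ by a power of $N$, the optimal rate requires about $N^{s/(2r+s)}$ bits per machine. This number is the effective dimension of the problem, so messages as long as a function are unavoidable even when a single prediction is wanted.

Our second result says when communications improve the rate at all. With $n=N/m$, some protocol beats DKRR by a power of $N$ exactly when both $m/m^*$ and $NB/n^{2r+2s}$ grow like powers of $N$.

Our third result is the minimax rate when each machine exchanges only a few numbers. There is a second threshold,
$$m^{**}:=N^{\frac{2r+2s-1}{2r+2s}}.$$
Plain averaging is minimax optimal up to $m^{**}$, even though it loses the pooled rate at $m^*$. Beyond $m^{**}$, a new rule using two numbers per machine is better than averaging and is minimax optimal.

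Section 2 defines the protocols and the new rule. Section 3 states the results and Section 4 compares them with earlier work. Section 5 develops the tools, Section 6 proves the theorems, and Appendix A proves the lemmas.

## 2. Distributed Prediction with Limited Communications

### 2.1 DKRR and general protocols

Let $K$ be a Mercer kernel on a compact metric space, with $K(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Machine $j$ holds a set $D_j$ of $n=N/m$ samples. All samples are independent with an unknown law $\rho$, whose marginal is $\rho_X$ and whose regression function is $f_\rho$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. At an independent query point $x^*\sim\rho_X$, DKRR predicts $m^{-1}\sum_jf_j(x^*)$, where
$$f_j=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.$$

In a **$B$-bit protocol**, all machines know $K$, $x^*$ and a source of common randomness at no cost. The global machine has a private link to each local machine.

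- Each link carries $B$ bits in total, counting both directions. The history of a link determines the direction of its next bit.
- A bit sent by machine $j$ is any measurable function of $D_j$, the history of its link and the common information.
- The global machine chooses the order of the links, its own bits and the final prediction $\hat y$ as measurable functions of all histories and the common information.

A training stage consists of bits that ignore $x^*$, so it is included.

### 2.2 Motivations from operator representations

On $\mathcal H_K$ define
$$L_j=\frac1n\sum_{(x,y)\in D_j}K_x\otimes K_x,\qquad H_j=(L_j+\lambda)^{-1}L_j,\qquad R_j=I-H_j,$$
and let $L,H,R$ be their expectations. Since $Ef_j=Hf_\rho$,
$$f_\rho(x^*)=E[f_j(x^*)\mid x^*]+\langle RK_{x^*},f_\rho\rangle_K. \tag{1}$$
DKRR drops the last term. We estimate it by solving $Hf=Ef_j$ at the global machine, from random scalar measurements of $H_j$ and $f_j$.

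Let $\Gamma_1,\dots,\Gamma_M$ be independent isonormal Gaussian processes on $\mathcal H_K$, drawn from the common randomness. Put $Gf=M^{-1/2}(\Gamma_k(f))_{k\le M}$. If $S$ is Hilbert–Schmidt and independent of $G$, then $GS$ is almost surely Hilbert–Schmidt, and $S^*G^*$ denotes its adjoint. All uses of $G^*$ below have this form.

For $\lambda=1/n$, machine $j$ can compute
$$c_j:=Gf_j=\mathbb G_j(\mathbb K_j+I)^{-1}y_{D_j},\qquad X_j:=GH_jG^*=\mathbb G_j(\mathbb K_j+I)^{-1}\mathbb G_j^T,$$
and likewise $GR_jK_{x^*}$. Here $\mathbb K_j$ is its Gram matrix, $y_{D_j}$ is its vector of outputs, and the columns of $\mathbb G_j$ are the vectors $GK_x$ at its inputs.

### 2.3 DKRR with probes

Let $r,s$ be the exponents in the assumptions of Section 3. Let $C_1$ and then $C_2$ be large constants, and set
$$J=\Big\lfloor\frac B{16\log_2N}\Big\rfloor,\qquad \sigma=\max\Big\{\Big(\frac{C_2\log N}N\Big)^{\frac1{2r+s}},\Big(\frac{C_2\log N}{NJn^{1-s}}\Big)^{\frac1{2r+s+1}}\Big\},\qquad\gamma=n\sigma. \tag{2}$$
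If $\gamma\ge1$, run DKRR with $\lambda=\max\{1/n,N^{-1/(2r+s)}\}$. Otherwise put
$$\lambda=1/n,\qquad M=\lceil C_1\sigma^{1-2r-s}\rceil,\qquad T=\lfloor m/3\rfloor,\qquad\beta=\frac{\log N}{T\gamma},$$
draw independent common probes $u_{jk},v_{jk}$ uniformly from $\{\pm1\}^M$, and proceed as follows.

*Step 1.* Each machine $j\le2T$ sends $u_{jk}^Tc_j$ and $u_{jk}^TX_jv_{jk}$ for $k=1,\dots,J$.

*Step 2.* The global machine forms
$$\hat c_j=\frac1J\sum_k(u_{jk}^Tc_j)u_{jk},\qquad\hat X_j=\frac1J\sum_k(u_{jk}^TX_jv_{jk})u_{jk}v_{jk}^T.$$
Starting from $w_0=0$, it computes
$$w_j=w_{j-1}+\beta(\hat c_j-\hat X_jw_{j-1}-\gamma w_{j-1}),\qquad\hat w=\frac1T\sum_{j=T+1}^{2T}w_j.$$

*Step 3.* Each machine $j>2T$ sends $f_j(x^*)$ and $u_{j1}^TGR_jK_{x^*}$.

*Step 4.* The global machine outputs
$$\hat y=\frac1{m-2T}\sum_{j>2T}\Big[f_j(x^*)+(u_{j1}^TGR_jK_{x^*})(u_{j1}^T\hat w)\Big].$$

In both cases, each transmitted number is randomly rounded without bias to a multiple of $1/N$ and clipped to $[-N^4,N^4]$. It then takes at most $8\log_2N$ bits. The output is clipped to $[-1,1]$. This is a $B$-bit protocol, and the local machines receive nothing but the query point.

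## 3. Main Results

Fix $1/2\le r\le1$ and $0<s\le1$. We use the standard assumptions, with normalized constants.

**Assumption 1.** $E[(y-f_\rho(x))^2\mid x]\le2$.

**Assumption 2.** $\mathcal N(\lambda):=\mathrm{Tr}(L(L+\lambda)^{-1})\le\lambda^{-s}$ for all $\lambda>0$.

**Assumption 3.** $f_\rho=L^rh_\rho$ with $\|h_\rho\|_\rho\le1$, where $L$ acts as the integral operator on $L^2_{\rho_X}$.

Assumption 3 is equivalent to $f_\rho=L^{r-1/2}h$ with $\|h\|_K\le1$, and it gives $|f_\rho|\le\|f_\rho\|_K\le1$. Our lower bounds use Gaussian noise, so they also hold under the exponential moment condition of Lin, Wang and Zhou (2020).

Define the minimax error
$$\mathcal E(N,m,B)=\sup_K\ \inf_{B\text{-bit protocols}}\ \sup_\rho\ E(\hat y-f_\rho(x^*))^2,$$
where $\rho$ ranges over the laws satisfying Assumptions 1–3.

Throughout, $N$ is large and $16\log_2N\le B\le N$. The positive constants $c,C$ depend only on $r$ and $s$. We write $a\lesssim a'$ for $a\le C(\log N)^Ca'$, and $a\approx a'$ if both $a\lesssim a'$ and $a'\lesssim a$.

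### 3.1 A lower bound for arbitrary communications

**Theorem 1.** *For all $m$ and $B$,*
$$\mathcal E(N,m,B)\gtrsim N^{-\frac{2r}{2r+s}}+\min\Big\{n^{-2r},\ (NB)^{-\frac r{r+s}}\Big\}.$$

The second term is caused entirely by the unknown marginal. If $\rho_X$ were known, machine $j$ could send $n^{-1}\sum_{D_j}y\langle K_x,(L+\lambda)^{-1}K_{x^*}\rangle_K$. The average of these numbers has error at most $\lambda^{2r}+3\mathcal N(\lambda)/N$, whatever $m$ is.

### 3.2 Learning rates for DKRR with probes

**Theorem 2.** *Under Assumptions 1–3, for every kernel and every $m$, the protocol of Section 2.3 satisfies*
$$E(\hat y-f_\rho(x^*))^2\le C\log^2N\Big[N^{-\frac{2r}{2r+s}}+\min\Big\{n^{-2r},\ (NBn^{1-s})^{-\frac{2r}{2r+s+1}}\Big\}\Big].$$
*DKRR with $\lambda=\max\{1/n,N^{-1/(2r+s)}\}$ has error at most $C(N^{-2r/(2r+s)}+n^{-2r})$. For every $\lambda>0$, the worst-case error of DKRR is at least $cn^{-2r}$.*

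For $s=1$ the two theorems match for all $m$ and $B$. For every $s$ they locate two sharp boundaries. The first concerns the optimal rate.

**Corollary 3.** *If $m\le m^*$, then $O(\log N)$ bits per machine give the rate $N^{-2r/(2r+s)}$. If $m\ge m^*N^\varepsilon$ for a fixed $\varepsilon>0$, then $\mathcal E\lesssim N^{-2r/(2r+s)}$ requires*
$$B\gtrsim N^{\frac s{2r+s}},$$
*and it holds once $B\ge N^{s/(2r+s)}(m/m^*)^{1-s}$.*

Thus the exponent of the required message length jumps at $m^*$ from $0$ to exactly $s/(2r+s)$. The second boundary concerns any improvement over averaging.

**Corollary 4.** *Let $m=N^{a+o(1)}$ and $B=N^{a'+o(1)}$. Some $B$-bit protocol improves on the rate of DKRR by a power of $N$ if and only if*
$$a>\frac{2r+s-1}{2r+s}\qquad\text{and}\qquad1+a'>(2r+2s)(1-a).$$

### 3.3 Minimax rates with short messages

A further lower bound shows that the unfamiliar last term of Theorem 2 is sharp for short messages.

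**Theorem 5.** *For all $m$ and $B$,*
$$\mathcal E(N,m,B)\gtrsim B^{-C}\min\Big\{n^{-2r},\ (Nn^{1-s})^{-\frac{2r}{2r+s+1}}\Big\}.$$
*Consequently, if $B$ is polylogarithmic in $N$, then up to logarithmic factors*
$$\mathcal E(N,m,B)\approx\begin{cases}N^{-\frac{2r}{2r+s}},&1\le m\le m^*,\\[2pt] (m/N)^{2r},&m^*\le m\le m^{**},\\[2pt] \big(m^{1-s}/N^{2-s}\big)^{\frac{2r}{2r+s+1}},&m^{**}\le m\le N.\end{cases}$$

For example, let $r=s=1/2$. The rate is $N^{-2/3}$ up to $m=N^{1/3}$, then $m/N$ up to $m=N^{1/2}$, and then $m^{1/5}N^{-3/5}$. With one sample per machine the rate is $N^{-2/5}$, whereas DKRR is inconsistent. Since the upper bound needs no feedback, interaction gains at most logarithmic factors when messages are this short.

## 4. Related Work and Discussions

Optimal rates for DKRR under restrictions on $m$ were obtained by Zhang et al. (2015), Lin et al. (2017), Lin and Cevher (2020), Lin, Wang and Zhou (2020), and Sun and Wu (2021). The bound for DKRR in Theorem 2 is known up to logarithmic factors, and we include a proof for completeness. Shang and Cheng (2017) and Liu et al. (2018) showed that some restriction is necessary for the averaged estimator. Their results leave other local learners, other synthesization rules and interaction unconstrained.

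Later work enlarges the range of $m$ by exchanging gradients, random feature coefficients or Nyström information (Liu et al., 2021; Yin et al., 2021; Li et al., 2023; Meng et al., 2026). These methods send functions or vectors of polynomial length. Corollary 3 shows that no redesign can avoid polynomial length beyond $m^*$.

Minimax rates under bit constraints were found by Zhu and Lafferty (2018), Szabó and van Zanten (2020), and Zaman and Szabó (2022). The exponent $r/(r+s)$ in Theorem 1 is that of their intermediate regime. In their models the design distribution is known and the global machine must output a function. DKRR escapes those bounds because its messages depend on the query, and Section 3.1 shows that with a known design the query removes the obstacle altogether. Query-dependent short messages were studied by Predd et al. (2006), who addressed consistency. We know of no earlier lower bound showing that interactive, query-dependent protocols lose the optimal rate under Assumptions 1–3.

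Several tools are borrowed.

- The use of the van Trees inequality (Gill and Levit, 1995) with the Fisher information of messages follows Barnes et al. (2020).
- Lemma 7 is an infinitesimal form of an inequality of Hadar et al. (2019). We give a short direct proof.
- Lemma 8 adapts the hypercontractive treatment of random subspaces by Klartag and Regev (2011).
- The chain in Section 5.3 recalls the hard quadratics of Arjevani and Shamir (2015). Here it limits what one machine can compute from its own sample.
- The algorithm combines random features (Rudi and Rosasco, 2017), common random projections (Yue et al., 2023) and averaged stochastic approximation (Polyak and Juditsky, 1992).

The results have three limits. First, the lower bounds are worst-case over kernels. They use a linear kernel whose dimension grows with $N$, and additional assumptions such as bounded eigenfunctions can permit more machines. Second, the proofs count the bits that a machine receives as well as those it sends. Third, when $s<1$, $B$ is a power of $N$ and communications help, our bounds do not in general determine the exponent of $\mathcal E$. This gap affects neither the two boundaries nor Theorem 5.

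## 5. Operator Estimates and Error Decomposition

We use four standard facts.

**(F1)** A sum of independent $[0,1]$-valued variables with total mean at most $u/6$ exceeds $u$ with probability at most $2^{-u}$.

**(F2)** For a $\nu\times k$ standard Gaussian matrix with $\nu\le k$, each of the bounds $s_{\min}\ge\sqrt k-\sqrt\nu-u$ and $s_{\max}\le\sqrt k+\sqrt\nu+u$ fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $\hat\Sigma$ be the empirical second moment of $M$ independent centered Gaussian vectors in a Hilbert space, with covariance $\Sigma\preceq I$. If $u\ge\max\{1,\mathrm{Tr}\,\Sigma\}$, then $\|\hat\Sigma-\Sigma\|\le C(\sqrt{u/M}+u/M)$ with probability at least $1-e^{-u}$ (Koltchinskii and Lounici, 2017).

**(F4)** Let $h^{(k)}$ be the component of Hermite degree $k$ of a scalar or vector-valued function $h$ of Gaussian variables. For $b\ge2$, hypercontractivity and duality give $\|h^{(k)}\|_b\le b^{k/2}\|h^{(k)}\|_2$ and $\|h^{(k)}\|_2\le b^{k/2}\|h\|_{b/(b-1)}$ (Janson, 1997, Chapter 5).

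### 5.1 Mean local operators

**Lemma 6.** *Let Assumptions 1–3 hold and let $\lambda\ge1/n$.*

*(i) $L(L+2\lambda)^{-1}\preceq H\preceq L(L+\lambda)^{-1}$ and $RLR\preceq8\lambda H$.*

*(ii) If $a>0$ and $0\preceq\Psi\preceq a(L+a)^{-1}$, then $\|\Psi f_\rho\|_\rho\le a^r$.*

*(iii) $E\|f_j-Hf_\rho\|_\rho^2\le12\mathcal N(\lambda)/n$.*

### 5.2 Two inequalities for Gaussian inputs

The first lemma says that a short conversation reveals little about an inner product.

**Lemma 7.** *Two parties hold independent inputs. Let $g$ be a function of the first input that is standard Gaussian on a subspace of $\mathbb R^d$. Let $g'\in\mathbb R^d$ be a function of the second input that is centered Gaussian with covariance at most $I$. Let $\Pi$ take at most $2^B$ values, each on a product set of inputs. Then*
$$E\langle E[g\mid\Pi],g'\rangle^2\le2B.$$

The second says that noise confined to a subspace can hide a weak signal, even from an observer who knows the subspace. Matrices in this lemma carry the Frobenius norm.

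**Lemma 8.** *Let $b$ be a sufficiently large integer, $\epsilon\ge e^{-b}$, and $q-1\ge b^6(\nu+b^2)$. Let $A\in\mathbb R^{\nu\times(q-1)}$ and $V\in\mathbb R^{(q-1)\times d}$ be standard Gaussian matrices. Let $Z\in\mathbb R^{\nu\times d}$ have independent $N(0,P)$ rows, where $P$ is an orthogonal projection. Assume $A,V,Z$ are independent, and put $Y=AV/\sqrt q+\epsilon Z$. For a measurable set $S$, define*
$$F(V)=E[1_S(A,Y)\mid V],\qquad\Phi(V)=E[Z\,1_S(A,Y)\mid V].$$
*With probability at least $1-3e^{-b}$,*
$$\|\Phi(V)\|\le C\epsilon\sqrt b\,\big(F(V)+e^{-b}\big).$$

### 5.3 A family of hard distributions

Put $t=\lceil\log^2N\rceil$, and call a quantity *negligible* if it is at most $N^Ce^{-ct}$. In the lower bounds, $\sigma$ and $\mu$ are free parameters with $N^{-3}\le\sigma\le\mu\le t^{-4/s}$. Set
$$d=\Big\lceil\frac{\sigma^{-s}}{t^3}\Big\rceil,\quad q=\Big\lceil\frac{\mu^{-s}}{t^3}\Big\rceil,\quad p=t^2q\mu,\quad\tau^2=\frac{\sigma^{2r}}{pt^5},\quad\epsilon^2=\frac{\sigma d}{\mu q}.$$
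Then $t\le q\le d\le N^3$, $N^{-3}\le p\le1$, $\tau\le1$ and $N^{-3}\le\epsilon^2\le2(\sigma/\mu)^{1-s}$.

Let $W_1=I_d$, and draw the following parameters independently:

- Haar orthogonal $d\times d$ matrices $W_2,\dots,W_t$;
- a standard Gaussian matrix $U\in\mathbb R^{d\times q}$;
- a vector $\theta$, uniform on the sphere of radius $\tau$ in $\mathbb R^d$.

Given the parameters, a sample is generated from independent standard Gaussian latent variables $\zeta_0,\dots,\zeta_t\in\mathbb R^d$, $\alpha\in\mathbb R^q$ and $\xi\in\mathbb R$. With probability $1-p$ it is *inactive* and equals $(0,\xi)$. Otherwise it is *active*, and with $z_l=\zeta_l-W_l\zeta_{l-1}$ it equals
$$x=\frac1{\sqrt p}\Big(\sqrt\sigma z_1,\dots,\sqrt\sigma z_{t-1},\ \sqrt\sigma z_t+\sqrt{\mu/d}\,U\alpha,\ \sqrt\mu\,\alpha\Big),\qquad y=\langle\theta,\zeta_t\rangle+\xi. \tag{3}$$

The vectors $\tilde\zeta_l=W_t\cdots W_{l+1}\zeta_l$ are independent standard Gaussians. For fixed parameters, $x$ is an invertible linear function of $\alpha$ and the successive differences of the $\tilde\zeta_l$. The mean of the $\tilde\zeta_l$ is independent of these differences. Hence, for an active sample,
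$$E[y\mid x]=\langle\theta,v\rangle,\qquad v=\tilde\zeta_t-\frac1{t+1}\sum_{l=0}^t\tilde\zeta_l. \tag{4}$$
This is linear in $x$, and the residual is Gaussian with variance $1+\tau^2/(t+1)$.

The prediction (4) involves $\tilde\zeta_0$, which is obtained through all the rotations. A machine sees each rotation only on a small subspace, so it cannot tell which linear functional of its data is needed. The term $U\alpha$ hides $\zeta_t$ further and is needed only for Theorem 5.

**Lemma 9.** *If $\|U\|\le3\sqrt d$, an active sample has $\|x\|>1$ with negligible probability. Replacing such samples by inactive ones gives a law that satisfies Assumptions 1–3 for the linear kernel on the unit ball of $\mathbb R^{td+q}$.*

### 5.4 Error decomposition for an arbitrary protocol

Fix a protocol for this kernel. We may assume $|\hat y|\le1$, and we extend the protocol arbitrarily to inputs outside the ball. Run it on the model (3), with random parameters and an active query. Stars mark the latent variables of the query.

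Let $\Pi_j\in\{0,1\}^B$ be the history of link $j$. Given $x^*$ and the common randomness, let $S_{j,\pi}$ be the set of data sets with which machine $j$ would send its bits in $\pi$. Induction over the bits gives the *rectangle property*. The event $\{\Pi_j=\pi\}$ is the intersection of $\{D_j\in S_{j,\pi}\}$ with an event depending only on the other machines. Each possible full history occurs exactly on $\prod_jS_{j,\pi_j}$.

Let $\mathcal F$ be generated by the parameters, the latent variables of the query, the common randomness and all histories. Put
$$\psi=W_t\cdots W_1\zeta_0^*,\qquad P=I-\frac{\theta\theta^T}{\tau^2},\qquad\Lambda_j=\sum_{i\in D_j\text{ active}}\xi_i\langle P\zeta_{i,t},\psi\rangle,\qquad\mathcal I_j=E\big(E[\Lambda_j\mid\mathcal F]\big)^2.$$
Note that $\mathcal I_j\le E\Lambda_j^2\le npd$.

**Proposition 10.** *The worst-case error of the protocol is at least*
$$ct^{-8}\min\Big\{\sigma^{2r},\ \frac{p\,\sigma^{-2s}}{\sum_j\mathcal I_j}\Big\}.$$

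**Proof.** Let $e=\hat y-\langle\theta,v^*\rangle$. Fix everything except $\theta$ and the noise variables $\xi_i$, and let $\phi(\theta)$ be the mean of $e$ given $\theta$. Differentiating the Gaussian likelihood of the outputs gives
$$\langle\nabla\phi,P\psi\rangle=E\Big[e\sum_j\Lambda_j\,\Big|\,\theta\Big]-\langle P\psi,v^*\rangle.$$
Integration by parts on the sphere gives
$$E\langle\nabla\phi,P\psi\rangle=\frac{d-1}{\tau^2}E[\phi(\theta)\langle\psi,\theta\rangle].$$
We now average over everything. By (4), $E\langle P\psi,v^*\rangle=-(d-1)/(t+1)$. Therefore
$$E\Big[e\Big(\frac{d-1}{\tau^2}\langle\psi,\theta\rangle-\sum_j\Lambda_j\Big)\Big]=\frac{d-1}{t+1}.$$

Since $e$ is $\mathcal F$-measurable, each $\Lambda_j$ may be replaced by $E[\Lambda_j\mid\mathcal F]$. By the rectangle property, the latent variables of different machines are independent given $\mathcal F$. Hence for $j\ne j'$,
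$$E\big[E[\Lambda_j\mid\mathcal F]\,E[\Lambda_{j'}\mid\mathcal F]\big]=E[\Lambda_j\Lambda_{j'}]=0.$$
Since $E\langle\psi,\theta\rangle^2=\tau^2$, the Cauchy–Schwarz inequality yields
$$\frac{d-1}{t+1}\le(Ee^2)^{1/2}\Big(\frac{d-1}\tau+\Big(\sum_j\mathcal I_j\Big)^{1/2}\Big).$$
A query is active with probability $p$. So the Bayes error in the model (3) is at least $pEe^2$, which obeys the stated bound.

It remains to pass to the laws of Lemma 9. By (F2) and that lemma, outside a negligible event we have $\|U\|\le3\sqrt d$ and no sample or query is replaced. The error has bounded fourth moment, so this event contributes a negligible amount. The minimum in the statement is at least $N^{-6}$, so that amount can be absorbed. ∎

## 6. Proofs

### 6.1 Lower bounds

The main step is to bound the information carried by one link.

**Proposition 11.** *Let $b=B+t$.*

*(i) If $n\mu\le1/(16t^2)$, then $\mathcal I_j\le Cnp\,t^2B$.*

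*(ii) If $n\mu\le b^{-12/s}$, then $\mathcal I_j\le Cnp\,t^2Bb\,\epsilon^2$.*

**Proof.** Let $\nu$ be the number of active samples of machine $j$, and index them by $i\le\nu$. If $\nu=0$ then $\Lambda_j=0$. Since $E\Lambda_j^4\le Cn^2d^2$, a negligible event contributes negligibly to the second moment of any conditional expectation of $\Lambda_j$. Such events can therefore be discarded.

We have $E\nu=t^2qn\mu$. By (F1) we may assume $\nu+1\le d/2$. In case (ii), $q\ge b^9$ and $E\nu\le qb^{-10}$, so we may also assume $\nu\le q/(4b^6)$.

*Step 1: making the two ends of the link independent.* For $2\le l\le t$, let $P_l$ be the orthogonal projection onto the span of $\zeta^*_{l-1},\zeta_{1,l-1},\dots,\zeta_{\nu,l-1}$. Let $\mathcal S$ be generated by:

- the common randomness, $\theta$, and the latent variables of the query;
- the activity indicators and the noise variables of machine $j$;
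- the vectors $\zeta_{i,l}$ for $l<t$, and the numbers $\langle\theta,\zeta_{i,t}\rangle$ and $\langle\alpha^*,\alpha_i\rangle$, for $i\le\nu$;
- the vector $U\alpha^*$ and the matrices $W_lP_l$.

Let $Z$ have rows $P\zeta_{i,t}$. In an orthonormal basis of $(\alpha^*)^\perp$, let $A$ have as rows the projections of the $\alpha_i$, and let $V^T$ be the restriction of $U$.

Given $\mathcal S$, the matrices $A,V,Z,W_2,\dots,W_t$ and the latent variables of the other machines are independent. Moreover, $A,V,Z$ are distributed as in Lemma 8. The query is $\mathcal S$-measurable. By (3), $D_j$ is a function of $\mathcal S$, $A$ and $Y=AV/\sqrt q+\epsilon Z$.

Given $(\mathcal S,V)$, link $j$ is thus a conversation between two parties with independent inputs. The first holds $(A,Z)$. The second holds the rotations and the latent variables of the other machines. Put $\boldsymbol\xi=(\xi_i)_{i\le\nu}$ and
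$$g=Z^T\boldsymbol\xi/\|\boldsymbol\xi\|,\qquad a_\pi=E[g\mid\mathcal S,V,\ D_j\in S_{j,\pi}].$$
The vector $g$ is standard Gaussian on $\theta^\perp$, and $\Lambda_j=\|\boldsymbol\xi\|\langle g,\psi\rangle$. The field $\mathcal F$ is contained in the one generated by $\mathcal S$, $V$, $\Pi_j$ and the second party's input. Jensen's inequality and the rectangle property give
$$\mathcal I_j\le E\big[\|\boldsymbol\xi\|^2\langle a_{\Pi_j},\psi\rangle^2\big]. \tag{5}$$

*Step 2: decomposing $\psi$.* Let $O_l=(W_tP_t)\cdots(W_{l+1}P_{l+1})$, with $O_t=I$. This is an $\mathcal S$-measurable contraction. Telescoping gives $\psi=\sum_{l=1}^t\psi_l$, where
$$\psi_1=O_1\zeta_0^*,\qquad\psi_l=O_lW_l(I-P_l)W_{l-1}\cdots W_1\zeta_0^*\quad(l\ge2).$$
The vector $\psi_1$ is $\mathcal S$-measurable. Given $\nu$, the $P_l$ are independent uniformly random projections of rank $\nu+1$, independent of the rotations, of $\boldsymbol\xi$ and of $\zeta_0^*$. Therefore
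$$E[\|\psi_1\|^2\mid\nu,\boldsymbol\xi]=d\Big(\frac{\nu+1}d\Big)^{t-1}\le d\,2^{1-t}\le1. \tag{6}$$

For $l\ge2$, condition on $\mathcal S,V,W_2,\dots,W_{l-1}$, and write $E_l$ for the conditional expectation. Then $W_l$ is a uniformly random isometry from $\ker P_l$ onto a known subspace of dimension $d-\nu-1\ge d/2$. So $\psi_l=\kappa_lO_l\eta$, where $0\le\kappa_l\le\|\zeta_0^*\|$ is known and $\eta$ is uniform on the unit sphere of that subspace.

Give the second party an independent chi variable $\chi$ with $d-\nu-1$ degrees of freedom. Then $g'=\chi O_l\eta$ is centered Gaussian with covariance at most $I$. For any vector $a$ that is a function of the original variables,
$$E_l\langle a,\psi_l\rangle^2\le\frac{2\|\zeta_0^*\|^2}d\,E_l\langle a,g'\rangle^2. \tag{7}$$

*Step 3: proof of (i).* By (7) and Lemma 7, for $l\ge2$,
$$E_l\langle a_{\Pi_j},\psi_l\rangle^2\le4B\|\zeta_0^*\|^2/d.$$
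For $l=1$, Jensen's inequality bounds the conditional second moment of $\langle a_{\Pi_j},\psi_1\rangle$ by $\|\psi_1\|^2$. We have $\langle a,\psi\rangle^2\le t\sum_l\langle a,\psi_l\rangle^2$ and $E\|\boldsymbol\xi\|^2=np$, and $\zeta_0^*$ is independent of $\boldsymbol\xi$. So (5) and (6) give (i).

*Step 4: proof of (ii).* Given $\mathcal S$, each $S_{j,\pi}$ is a set of pairs $(A,Y)$. Let $F_\pi,\Phi_\pi$ be the functions of Lemma 8 for this set. The hypotheses of that lemma hold, because $b^6(\nu+b^2)\le q/4+b^8\le q-1$.

Call $\pi$ *regular* if the conclusion of Lemma 8 holds for it and $F_\pi(V)\ge e^{-b}$. Regularity is determined by $(\mathcal S,V)$, and a regular $\pi$ satisfies
$$\|a_\pi\|^2\le\|\Phi_\pi(V)\|^2/F_\pi(V)^2\le Cb\,\epsilon^2.$$
The conditional probability of $\{\Pi_j=\pi\}$ is at most $F_\pi(V)$. So $\Pi_j$ is irregular with probability at most $2^B\cdot4e^{-b}\le4e^{-t}$, and we discard this event.

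The maximum of the squares of $2^B$ centered Gaussian variables has mean at most $CB$ times their largest variance. Hence
$$E_l\max_{\pi\text{ regular}}\langle a_\pi,g'\rangle^2\le CBb\,\epsilon^2.$$
Also $\langle a_\pi,\psi_1\rangle^2\le Cb\,\epsilon^2\|\psi_1\|^2$ for regular $\pi$. Now (5), (6) and (7) give (ii) as in Step 3. ∎

**Proof of Theorem 1.** Take $\mu=\sigma$. First let $\sigma=N^{-1/(2r+s)}$. Proposition 10 with $\mathcal I_j\le npd\le np\sigma^{-s}$ gives $\mathcal E\gtrsim N^{-2r/(2r+s)}$.

Next let
$$\sigma=\min\big\{(16t^2n)^{-1},\ (NB)^{-1/(2r+2s)}\big\},$$
which lies in $[N^{-2},N^{-1/4}]$. Propositions 10 and 11(i) give
$$\mathcal E\gtrsim\min\{\sigma^{2r},\ \sigma^{-2s}/(NB)\}=\sigma^{2r}.$$
The two bounds together prove the theorem. ∎

**Proof of Theorem 5.** Let
$$\sigma_0=\min\{1/n,\ (Nn^{1-s})^{-1/(2r+s+1)}\},\qquad\sigma=b^{-12/s}\sigma_0,\qquad\mu=b^{-12/s}/n.$$
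If $\sigma<N^{-3}$, Theorem 1 already gives $\mathcal E\gtrsim\sigma^{2r}$. Otherwise Proposition 11(ii) applies, and $\epsilon^2\le2(n\sigma_0)^{1-s}$. Thus
$$\frac{p\,\sigma^{-2s}}{\sum_j\mathcal I_j}\ge\frac{c\,\sigma_0^{-1-s}}{b^4Nn^{1-s}}\ge cb^{-4}\sigma_0^{2r}.$$
Proposition 10 gives the lower bound.

The three regimes follow from this bound and Theorems 1 and 2. Indeed, $m\le m^*$ is equivalent to $n\ge N^{1/(2r+s)}$, and $m\le m^{**}$ is equivalent to $n\ge(Nn^{1-s})^{1/(2r+s+1)}$. ∎

### 6.2 Upper bounds

**Proof of Theorem 2.** At most $2N^2$ numbers are sent. Each has second moment at most $CN^2$, since $H_j$ has rank at most $n$ and, with $\lambda\ge1/n$,
$$E[f_j\otimes f_j\mid\text{inputs}]\preceq H_j^2+\frac2n(L_j+\lambda)^{-2}L_j\preceq3H_j. \tag{8}$$
So some message is clipped with probability $O(N^{-4})$. Since the final loss is at most $4$, we may analyze the protocol without clipping the messages.

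By Lemma 6, DKRR has error at most $(2\lambda)^{2r}+12\lambda^{-s}/N$, and rounding adds at most $N^{-2}$. This proves its upper bound and settles the case $\gamma\ge1$.

For the lower bound on DKRR, take the linear kernel on $[0,1]$. Let $x=1$ with probability $p_0=1/(2n)$ and $x=0$ otherwise, and let $y=p_0^{r-1/2}x$. Assumptions 1–3 hold. We have $0\le f_j(1)\le f_\rho(1)$, and $f_j=0$ with probability at least $1/2$. The squared bias is therefore at least $p_0^{2r}/4$.

Now let $\gamma<1$. It suffices to bound the error by $C\sigma^{2r}$. Put $\omega=1+n^s/(J\gamma)$. The choice (2) gives
$$N\sigma^{2r+s}\ge\tfrac12C_2\,\omega\log N,\qquad\max\{n^s,N^{s/5}\}\le\sigma^{-s}\le M\le N,\qquad\beta\le\frac{6\log N}{N\sigma}\le\frac13. \tag{9}$$

*Step 1: a good event for $G$.* Put $X=GHG^*$ and $\tilde H=H^{1/2}G^*GH^{1/2}$. We claim that with probability at least $1-1/N$,
$$\|(H+\gamma)^{-1/2}(\tilde H-H)(H+\gamma)^{-1/2}\|\le\tfrac12\sigma^{r-1/2}, \tag{10}$$
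$$\mathrm{Tr}\,X\le2n^s,\qquad E[X_j^2\mid G]\preceq CX+N^{-3}I. \tag{11}$$

Since $H\preceq nL$, we have $\mathrm{Tr}(H(H+\gamma)^{-1})\le\mathcal N(\sigma)\le\sigma^{-s}$. So (10) follows from (F3) with $u=\sigma^{-s}$, if $C_1$ is large.

Next, $\mathrm{Tr}\,X$ is a combination of variables $\chi_M^2/M$ with total weight $\mathrm{Tr}\,H\le n^s$. It exceeds $2n^s$ with probability at most $e^{-cM}$.

Finally, concavity of the trace function at $L$ gives
$$\mathrm{Tr}\,H_j\le\mathcal N(\lambda)+\sum_{(x,y)\in D_j}\tfrac1n\langle K_x,(L+\lambda)^{-1}K_x\rangle_K.$$
The summands lie in $[0,1]$ and their total mean is $\mathcal N(\lambda)\le M$. By (F1) and (F3), $\|X_j\|\le C$ outside an event of probability $2e^{-M}$. Also $E\|X_j\|^4\le E(\mathrm{Tr}\,X_j)^4\le Cn^4$. The Cauchy–Schwarz and Markov inequalities give the second part of (11).

The bad event adds at most $4/N$ to the error. In Steps 2 and 3 we fix a good $G$.

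*Step 2: approximation.* Let $X_\gamma=X+\gamma I$ and
$$w_\circ=X_\gamma^{-1}GHf_\rho,\qquad f_\gamma=(H+\gamma)^{-1}Hf_\rho,\qquad\varphi=H^{1/2}f_\rho.$$
By (10), $\tilde H+\gamma\succeq\frac12(H+\gamma)$ and $\|X\|\le2$. Hence
$$\|w_\circ\|^2\le\langle\varphi,(\tilde H+\gamma)^{-1}\varphi\rangle_K\le2.$$
Moreover,
$$H^{1/2}(G^*w_\circ-f_\gamma)=\gamma(\tilde H+\gamma)^{-1}(\tilde H-H)(H+\gamma)^{-1}\varphi,$$
so (10) gives
$$\lambda\|H^{1/2}(G^*w_\circ-f_\gamma)\|_K^2\le\lambda\gamma\sigma^{2r-1}=\sigma^{2r}. \tag{12}$$
We also have $R(f_\rho-f_\gamma)=\Psi f_\rho$, where $\Psi=\gamma(1+\gamma)(H+\gamma)^{-1}-\gamma I\succeq0$. Lemma 6(i) gives $\Psi\preceq2\sigma(L+2\sigma)^{-1}$. By Lemma 6(ii),
$$\|R(f_\rho-f_\gamma)\|_\rho\le(2\sigma)^r. \tag{13}$$

*Step 3: the recursion.* Let $Q=I-\beta X_\gamma\succeq0$. Then
$$w_j=(I-Q^j)w_\circ+e_j,\qquad e_j=Qe_{j-1}+\beta\delta_j,\qquad e_0=0.$$
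Here $\delta_j$ is $\hat c_j-\hat X_jw_{j-1}$ minus its mean given the past, so the $\delta_j$ are martingale differences.

A random sign vector $u$ satisfies $E[(u^Ta)^2uu^T]\preceq3\|a\|^2I$. So, given $D_j$ and $w=w_{j-1}$, the probes and the rounding contribute covariance at most
$$\frac CJ\Big(1+\|c_j\|^2+\|w\|^2(1+\mathrm{Tr}\,X_j^2)\Big)I.$$
The sampling of $D_j$ contributes at most $2E[c_jc_j^T]+2\|w\|^2E[X_j^2]$. By (8), $E[c_jc_j^T]\preceq3X$. Together with (11), this gives
$$E[\delta_j\delta_j^T]\preceq C_3\,\omega\,(1+E\|w_{j-1}\|^2)X_\gamma,$$
with $C_3$ independent of $C_2$.

Put $v_0=4C_3\omega$. By (9), $Mv_0\beta\le1$ if $C_2$ is large. We show by induction that $E[e_je_j^T]\preceq v_0\beta I$. If this holds for $j-1$, then $E\|w_{j-1}\|^2\le3$, and so $E[\delta_j\delta_j^T]\preceq v_0X_\gamma$. It then holds for $j$, because $Q^2+\beta X_\gamma\preceq I$. In particular, $E\|\hat w\|^2\le3$.

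We can write $\sum_{j=T+1}^{2T}e_j=\sum_{i\le2T}\Theta_i\delta_i$, where
$$\Theta_i=\beta\sum_{j=\max\{i,T+1\}}^{2T}Q^{j-i}.$$
These matrices commute with $X$ and satisfy $0\preceq\Theta_i\preceq X_\gamma^{-1}$. Also $\|Q^j\|\le1/N$ for $j\ge T$. Consequently,
$$E\|X^{1/2}(\hat w-w_\circ)\|^2\le\frac{2v_0}T\mathrm{Tr}(XX_\gamma^{-1})+\frac4{N^2}. \tag{14}$$
The trace equals $\mathrm{Tr}(\tilde H(\tilde H+\gamma)^{-1})$. By concavity, its mean over $G$ is at most $\sigma^{-s}$.

*Step 4: the prediction.* Given $G$, $\hat w$ and $x^*$, the summands of $\hat y$ are independent. By (1), their mean differs from $f_\rho(x^*)$ by
$$\hat w^TGRK_{x^*}-\langle RK_{x^*},f_\rho\rangle_K.$$
The mean square of this difference over $x^*$ is $\|L^{1/2}R(G^*\hat w-f_\rho)\|_K^2$. Since $RLR\preceq8\lambda H$, it is at most
$$3\|R(f_\rho-f_\gamma)\|_\rho^2+24\lambda\|H^{1/2}(G^*w_\circ-f_\gamma)\|_K^2+24\lambda\|X^{1/2}(\hat w-w_\circ)\|^2.$$
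By (12), (13), (14) and (9), its expectation over the good event is at most $C(\sigma^{2r}+\omega\sigma^{-s}/N)\le C\sigma^{2r}$.

For the variance, Lemma 6(iii) bounds the contribution of $f_j(x^*)$ by $12n^{s-1}$. The probe term has conditional second moment at most $3\|\hat w\|^2\|GR_jK_{x^*}\|^2$. Given $G$, its two factors are independent, and
$$E\|GR_jK_{x^*}\|^2=E\,\mathrm{Tr}(LR_j^2)\le\mathrm{Tr}(LR)\le2n^{s-1}.$$
Rounding adds $O(N^{-2})$. The variance of the average is thus at most $Cn^s/N\le C\sigma^{2r}$. ∎

**Proof of Corollaries 3 and 4.** If $m\ge m^*N^\varepsilon$, then $n^{-2r}$ exceeds the optimal rate by a power of $N$. Theorem 1 then forces $(NB)^{-r/(r+s)}\lesssim N^{-2r/(2r+s)}$, which is the stated bound on $B$. The rest of Corollary 3 follows by substitution in Theorem 2.

For Corollary 4, observe that each of $(NB)^{-r/(r+s)}$ and $(NBn^{1-s})^{-2r/(2r+s+1)}$ is less than $n^{-2r}$ exactly when $NB>n^{2r+2s}$. Theorem 1 gives necessity and Theorem 2 gives sufficiency. ∎

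## Appendix A: Proofs of the Lemmas

**Proof of Lemma 6.** (i) The upper bound on $H$ is Jensen's inequality for the operator concave function $u/(u+\lambda)$.

For the lower bound, expanding $\|H_j^{1/2}(f-(L_j+\lambda)v)\|_K^2\ge0$ gives
$$\langle f,H_jf\rangle_K\ge2\langle f,L_jv\rangle_K-\langle v,(L_j^2+\lambda L_j)v\rangle_K.$$
Take expectations, use $EL_j^2\preceq L^2+L/n$, and choose $v=(L+2\lambda)^{-1}f$.

Now write $R=R_0+\Delta$ with $R_0=\lambda(L+\lambda)^{-1}$. The two bounds give $0\preceq\Delta\preceq\lambda L(L+\lambda)^{-2}$. Hence $\|L^{1/2}\Delta L^{1/2}\|\le\lambda$ and $\Delta L\Delta\preceq\lambda\Delta\preceq R_0LR_0$. It follows that
$$RLR\preceq4R_0LR_0\preceq8\lambda L(L+2\lambda)^{-1}\preceq8\lambda H.$$

(ii) We have
$$\|\Psi f_\rho\|_\rho^2\le\|L^{1/2}\Psi L^{1/2}\|\,\langle f_\rho,\Psi f_\rho\rangle_K\le a\sup_{u\ge0}\frac{a\,u^{2r-1}}{u+a}\le a^{2r}.$$

(iii) By (i), $\mathrm{Tr}(LR)\le2\lambda\mathcal N(\lambda)$. Also $R_jL_jR_j\preceq\lambda R_j$. The output noise therefore contributes at most
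$$\frac2{n\lambda^2}E\,\mathrm{Tr}(LR_jL_jR_j)\le\frac{4\mathcal N(\lambda)}n.$$
By the Sherman–Morrison formula, removing the term of an input $x$ from $L_j$ changes $R_j$ by $\kappa_x(n\lambda)^{-1}R_jK_x\otimes R_jK_x$. Here $1\le\kappa_x\le2$, since $n\lambda\ge1$. As $|\langle R_jK_x,f_\rho\rangle_K|\le1$, the Efron–Stein inequality gives
$$E\|(R_j-R)f_\rho\|_\rho^2\le\frac4{n\lambda^2}E\,\mathrm{Tr}(LR_jL_jR_j)\le\frac{8\mathcal N(\lambda)}n.$$
Adding the two contributions proves (iii). ∎

**Proof of Lemma 7.** Project $g'$ onto the subspace, and add independent Gaussian noise to make it standard there. This can only increase the left side. So we may assume that $g$ and $g'$ are both standard on $\mathbb R^d$.

Put $a=E[g\mid\Pi]$, $\Sigma=\mathrm{Cov}(g\mid\Pi)$ and $\Sigma'=E[g'g'^T\mid\Pi]$. The inputs remain independent given $\Pi$, so
$$d=E\langle g,g'\rangle^2=E\,\mathrm{Tr}(\Sigma\Sigma')+E\langle a,g'\rangle^2.$$
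Apply $1-u\le-\log u$ to the eigenvalues of $\Sigma\Sigma'$, and then use the maximum entropy property of the Gaussian law:
$$E\langle a,g'\rangle^2\le-E\log\det\Sigma-E\log\det\Sigma'\le2I(g;\Pi)+2I(g';\Pi).$$
Since $g$ and $g'$ are independent, the two mutual informations sum to at most the entropy of $\Pi$. That entropy is at most $B\log2$. ∎

**Proof of Lemma 8.** Write $A/\sqrt q=C_AQ_A$, where $C_A=(AA^T/q)^{1/2}$ and $Q_A$ has orthonormal rows. For $\Gamma\in\mathbb R^{\nu\times d}$ define
$$f_A(\Gamma)=E_Z\,1_S(A,C_A\Gamma+\epsilon Z),\qquad\phi_A(\Gamma)=E_Z[Z\,1_S(A,C_A\Gamma+\epsilon Z)].$$
Then $F(V)=E_Af_A(Q_AV)$ and $\Phi(V)=E_A\phi_A(Q_AV)$. We have $0\le f_A\le1$ and $\|\phi_A\|\le1$. Differentiating the density of $Z$ gives
$$\phi_A=\epsilon\,C_A^{-1}(\nabla f_A)P,$$
which involves only derivatives along the range of $P$.

Give $\Gamma$ the standard Gaussian law, and let $m_A=Ef_A(\Gamma)$. By (F4),
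$$\|f_A^{(k)}\|_2\le b^{k/2}m_A^{1-1/b}\le e\,b^{k/2}(m_A+e^{-b}). \tag{15}$$
Differentiation lowers the Hermite degree by one. So, if $\|C_A^{-1}\|_{\rm op}\le2$,
$$\|\phi_A^{(k)}\|_2\le2\epsilon\sqrt{k+1}\,\|f_A^{(k+1)}\|_2. \tag{16}$$

Let $A'$ be an independent copy of $A$. Apply (F2) with $u=2b$ to $A$, to $A'$ and to the $\nu\times\nu$ Gaussian matrix $AQ_{A'}^T$. Outside an event of probability $3e^{-2b^2}$,
$$\|C_A^{-1}\|_{\rm op}\le2,\qquad\|C_{A'}^{-1}\|_{\rm op}\le2,\qquad\|Q_AQ_{A'}^T\|_{\rm op}\le\varrho:=6b^{-3}.$$

Composition with $V\mapsto Q_AV$ preserves Hermite degrees. If $h,h'$ have pure degree $k$, their representation by symmetric tensors gives
$$\big|E_V\langle h(Q_AV),h'(Q_{A'}V)\rangle\big|\le\|Q_AQ_{A'}^T\|_{\rm op}^k\|h\|_2\|h'\|_2. \tag{17}$$
Expand the squared norms of $F^{(k)}$ and $\Phi^{(k)}$ as expectations over $(A,A')$. With $\bar m=EF+e^{-b}$, the bounds (15), (16) and (17) yield
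$$\|F^{(k)}\|_2\le e(\varrho b)^{k/2}\bar m+2e^{-b^2},\qquad\|\Phi^{(k)}\|_2\le2e\,\epsilon\sqrt{(k+1)b}\,(\varrho b)^{k/2}\bar m+2e^{-b^2}.$$

Now apply (F4) in the variable $V$. Since $\varrho b^2=6/b$ and $\epsilon\bar m\ge e^{-2b}$, for large $b$ we get
$$\Big\|\sum_{k=1}^bF^{(k)}\Big\|_b\le\frac{\bar m}{4e},\qquad\Big\|\sum_{k=0}^b\Phi^{(k)}\Big\|_b\le C\epsilon\sqrt b\,\bar m.$$
By (17), the parts of $F$ and $\Phi$ of degree above $b$ each have squared $L^2$ norm at most $\varrho^b+3e^{-2b^2}\le e^{-6b}$.

Markov's inequality shows that, with probability at least $1-3e^{-b}$,
$$|F-EF|\le\bar m/2,\qquad\|\Phi\|\le C\epsilon\sqrt b\,\bar m.$$
The first inequality implies $\bar m\le2(F+e^{-b})$, and the lemma follows. ∎

**Proof of Lemma 9.** An active input equals $p^{-1/2}\mathcal T(\sqrt\sigma z,\sqrt\mu\alpha)$, where $z=(z_1,\dots,z_t)$. The shear $\mathcal T$ and its inverse have norm at most $1+\|U\|/\sqrt d\le4$.

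Outside a negligible event, $\sum_l\|\zeta_l\|^2\le4td$ and $\|\alpha\|^2\le2q$. In that case $\|x\|^2\le16(16\epsilon^2/t+2/t^2)\le1$. The replacement does not change the law of $y$ given $x$ for $\|x\|\le1$. So Assumption 1 holds, and $f_\rho$ is the linear function (4).

The covariance of $z$ is orthogonally similar to $\mathrm{tridiag}(-1,2,-1)\otimes I_d$, whose eigenvalues lie in $[t^{-2},4]$. Let $\Sigma$ be the second moment matrix of $x$ before the replacement. Then $\Sigma\succeq\sigma I/(16t^2)$. Also $\Sigma$ is the sum of two positive semidefinite matrices, one of rank $td$ and norm at most $64\sigma$, and one of rank $q$ and norm at most $16\mu$. The Cauchy–Schwarz inequality and the Gaussian fourth moment show that after the replacement $\frac12\Sigma\preceq L\preceq\Sigma$.

The effective dimension is monotone and subadditive in the operator, and $u/(1+u)\le u^s$. Hence
$$\mathcal N(\lambda)\le td(64\sigma/\lambda)^s+q(16\mu/\lambda)^s\le\lambda^{-s},$$
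which is Assumption 2. Finally $\|f_\rho\|_\rho^2\le p\tau^2$, so
$$\|L^{-r}f_\rho\|_\rho^2\le p\tau^2(32t^2/\sigma)^{2r}\le1,$$
which is Assumption 3. ∎
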